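# Guarding a Translating Disk with an Attached Defender: A Sharp Threshold Between Straight Attacks and Unboundedly Many Turns

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a target-guarding game with point capture in which the defender rides on a translating target. Das, Dorothy, Bell and Shishika solved the game for a line segment in the plane, where the attacker wins in a straight line whenever it can win at all. We keep their two speed assumptions and determine how far this solution extends to flat convex targets in three or more dimensions. Let the defender have unit speed relative to the target, let $v_A$ and $v_T$ be the attacker and target speeds, and let $\phi_T$ be the angle between the target and its velocity. If $v_A(v_A+v_T)^2\le v_A+v_T\sin^2\phi_T$, straight attacks give the Value for every compact convex target. Otherwise, no bound on the number of turns suffices on any compact, smooth, strictly convex target, such as a disk. For every $N$ there is then a nonempty open set of initial states from which the attacker wins with $N+1$ turns, although a single defender strategy stops all attacks with at most $N$ turns.

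## I. INTRODUCTION

In a target-guarding game, an attacker tries to reach a region while a defender tries to intercept it [1]. Many such games are solved by a race. One compares the players' arrival times at each point of the target, and the attacker runs straight to the point where it has the greatest advantage.

This method is well understood for stationary targets and a faster defender that moves freely. It solves the game for convex targets in any dimension [2], and it extends to a positive capture radius through the convexity of Cartesian ovals [3]. The defender can also confine capture to any neighborhood of the initial Apollonius circle [4]. The method can fail among obstacles, because two shortest attacker paths may begin with the same leg [5].

Other works restrict the defender's motion. In perimeter-defense games it stays on the boundary of the target [6]. In the escape games of [5, 7] and related settings, the geometry of the domain can make it profitable to react to the opponent. In particular, the optimal escape strategies of [7] do so against a pursuer that must travel around the domain.

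Das and Shishika [8] attached the defender to a segment that translates along itself. Das, Dorothy, Bell and Shishika [9] allowed any direction of translation. They solved the game for an infinite line and then for a segment, and in both cases the winning attack is straight.

This paper replaces the segment by a flat convex plate, for example a moving deck approached from the air. Each player has a straight shortest path to every point of the target, and the defender is faster than the attacker's projection onto the plate. One might therefore expect the solution of [9] to persist. We show that translation out of the plane of the plate can destroy it.

Under the speed assumptions of [9], the main contributions are: (i) the Value for an infinite flat target, which is always given by straight attacks; (ii) an explicit condition under which the same holds for every compact convex target; and (iii) a matching lower bound. When the condition fails, on any compact, smooth, strictly convex target, each additional turn strictly enlarges the attacker's winning region. The condition always holds for in-plane translation, as in [8]. For every other direction it fails at some admissible speeds.

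Our recursion for counting turns is a version of Chentsov's stability iterations [10]. The new point is that the recursion here is either constant or strictly monotone forever, with an exact threshold between the two cases.

## II. PROBLEM FORMULATION

Let $E\subset\mathbb R^n$, $n\ge3$, be a hyperplane through the origin, and let $P$ be the orthogonal projection onto $E$. The target is a nonempty compact convex set $T\subset E$, except in Sec. III-A, where $T=E$. Interiors of subsets of $E$ are taken in $E$. We call $T$ *strictly convex* if it has interior points and its boundary contains no segment. We call it *smooth* if each boundary point has a unique outward unit normal in $E$.

The target translates with constant velocity $w$, where $|w|=v_T$ and $|Pw|=v_T\cos\phi_T$ with $\phi_T\in[0,\pi/2]$. In the target frame, the attacker $x\in\mathbb R^n$ and the defender $z\in T$ obey

$$\dot x=v_Aa-w,\quad |a|=1,\qquad |\dot z|\le1. \tag{1}$$

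The assumptions of [9] are in force throughout:

**A1)** $v_T<v_A$.

**A2)** $\mu:=v_A+v_T\cos\phi_T<1$.

By A2, the attacker's *shadow* $Px$ is slower than the defender.

The game starts with $x\notin T$ and ends at the first time $t_f$ with $x(t_f)\in T$. The payoff is the miss distance $J=|x(t_f)-z(t_f)|$, with $J=0$ if $t_f=\infty$. The attacker wins if $J>0$.

An *attack* is an attacker path on $[0,\infty)$. It has *at most $N$ turns* if its heading $a$ is piecewise constant with at most $N$ switches. A defender *strategy* assigns a defender path to each attack, so that attacks agreeing on $[0,t]$ receive responses agreeing on $[0,t]$. The Value is

$$V(x,z)=\min_{\text{strategies}}\ \sup_{\text{attacks}}J.$$

The minimum exists by a standard compactness argument (cf. [11]). The strategies form a closed subset of a product of compact path spaces, and $J$ is continuous in the response to each fixed attack.

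The attacker-win region is $\mathcal R_A=\{V>0\}$. Let $\mathcal R_N$ be the set of states from which no defender strategy achieves $J=0$ against all attacks with at most $N$ turns. Then $\mathcal R_0\subset\mathcal R_1\subset\dots\subset\mathcal R_A$.

Let $K$ be the closed ball of radius $v_A$ centered at $-w$. The time the attacker needs for a displacement $p$ is

$$\tau(p)=\min\{t\ge0: p\in tK\}.$$

By A1, $\tau$ is finite, convex, positively homogeneous, and smooth away from $0$. It is affine on a segment only if the segment lies on a ray from $0$. Along any attack, $\tau(b-x(t))$ decreases at rate at most $1$ for each fixed $b$. Also,

$$|Pp|\le\mu\,\tau(p). \tag{2}$$

Define the *race margins*

$$f(b)=|b-z|-\tau(b-x)\quad(b\in E),\qquad R(x,z)=\max_{b\in T}f(b).$$

Suppose the attacker heads straight for $b\in T$ and first meets $T$ at $b'$ at time $t'$. By (2), $|b-b'|\le\tau(b-x)-t'$. Hence $J\ge|b-z|-|b-b'|-t'\ge f(b)$ against every defender path, and

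$$V\ge\max\{R,0\}. \tag{3}$$

## III. ATTACKER-WIN SCENARIO

This section gives conditions for equality in (3). As in [9], we begin with an infinite target.

### A. Infinite Target

Let $x\notin E$. Let $e$ be the unit normal of $E$ pointing toward $x$, and put $h=x\cdot e$. For $m,b\in E$, set $g(m,b)=m\cdot(b-z)-|m|\tau(b-x)$. Then

$$G(m):=\max_{b\in E}g(m,b)=m\cdot(Px-z)-h\,\eta(m), \tag{4}$$

where $\eta(m)=\min_{\beta\in E}\{|m|\tau(\beta-e)-m\cdot\beta\}$. Moreover, $\max_E f=\max_{|m|=1}G(m)$.

For $|m|=1$ and $c\ge0$, we have $c\le\eta(m)$ exactly when $(m-ce)\cdot p\le\tau(p)$ for all $p$ with $p\cdot e<0$. For the remaining $p$, this inequality follows from (2). The condition is therefore

$$\max_{k\in K}(m-ce)\cdot k=v_A\sqrt{1+c^2}-w\cdot m+c\,w\cdot e\le1. \tag{5}$$

The middle expression is convex in $c$, is less than $1$ at $c=0$ by A2, and tends to infinity by A1. So $\eta(m)$ is the unique positive root of the corresponding equation, and this root is simple. In particular, $\eta$ is positive and smooth on $E\setminus\{0\}$.

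We next show that $\eta$ is convex. By homogeneity, the surface $\eta=1$ is

$$\Psi(m):=\psi(|m|)+w\cdot m=w\cdot e,\qquad \psi(r)=r-v_A\sqrt{1+r^2}.$$

With $r=|m|$ and $\gamma=r/\sqrt{1+r^2}$, we have $\psi'=1-v_A\gamma$ and $r\psi''=-v_A\gamma(1-\gamma^2)$. By A2, $\Psi$ has positive radial derivative, as does $\eta$. Their Hessians on the tangent space of the surface are thus positive multiples of each other.

Let $\xi$ be a unit tangent vector and put $s=\xi\cdot m/r$. Then $\psi'|s|=|w\cdot\xi|<1-v_A$, so $\psi'(1-|s|)>v_A(1-\gamma)$. It follows that

$$
\begin{aligned}
rD^2\Psi[\xi,\xi]&=\psi'(1-s^2)-v_A\gamma(1-\gamma^2)s^2\\
&>v_A(1-\gamma)\big(1+|s|-\gamma(1+\gamma)s^2\big)\ge0.
\end{aligned}
$$

Since $D^2\eta(m)m=0$, the function $\eta$ is convex, and strictly convex on lines that miss the origin. It is therefore the support function of a compact convex set $Y\ni0$. By (4),

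$$Z(x):=\{z\in E: f\le0\text{ on }E\}=Px-hY.$$

For $x\in E$, the same definition gives $Z(x)=\{x\}$.

**Theorem 1 (Infinite Target).** *Assume A1, A2 and $T=E$. Then $V=\max\{R,0\}=\operatorname{dist}(z,Z(x))$.*

*Proof.* The second equality follows from (4). Suppose $z=Px-hy$ with $y\in Y$. The defender plays

$$z(t)=Px(t)-\underline h(t)\,y,\qquad \underline h(t)=\max\Big\{0,\min_{t'\le t}x(t')\cdot e\Big\}. \tag{6}$$

With $k=\dot x$, its velocity is almost everywhere either $Pk$, or $Pk-(k\cdot e)y$ with $k\cdot e<0$. In the second case, its component along any unit $m\in E$ is at most $(m-\eta(m)e)\cdot k\le1$, by (5). So (6) is admissible. It stays in $Z(x(t))$ and gives $J=0$.

From any other $z$, the defender keeps a constant offset from the path (6) that starts at the nearest point of $Z(x)$. This gives $J\le\operatorname{dist}(z,Z(x))$, matching (3). ∎

We will also need the following consequence. Call $b\in E\setminus\{x\}$ a *critical zero* if both $f$ and its gradient on $E$ vanish at $b$.

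**Lemma 1.** *A critical zero $b$ is the only zero of $f$ on $E$. If $\xi\in E$ and $\xi\cdot(b-z)>0$, then $z+\varepsilon\xi\in Z(x)$ for all small $\varepsilon\ge0$.*

*Proof.* Put $t=\tau(b-x)=|b-z|$ and $d=(b-z)/t=P\nabla\tau(b-x)$. If $x\in E$, Euler's identity and (2) give $t=d\cdot(b-x)\le\mu t$, which is false. Hence $x\notin E$, and $g(d,\cdot)$ is strictly concave with maximizer $b$. Thus $G(d)=0$.

Since $G(m)\ge g(m,b)=t(m\cdot d-|m|)$, with equality at $d$, we get $\nabla G(d)=0$. Strict concavity on lines missing the origin gives $G(m)<0$ for unit $m\ne\pm d$. Also $G(-d)=-h(\eta(d)+\eta(-d))<0$.

Any zero of $f$ therefore lies in direction $d$ from $z$ and maximizes $g(d,\cdot)$, so it equals $b$. Replacing $z$ by $z+\varepsilon\xi$ subtracts $\varepsilon m\cdot\xi$ from $G(m)$. For small $\varepsilon$, the result is nonpositive on the unit sphere. ∎

### B. Finite Target

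For a finite target, the relevant quantity is the least curvature of $\tau^2$ along $E$. Write $w=-v_Te_1$ with $|e_1|=1$. For $p\ne0$, write $p=\tau k$ with $k=v_Aa+v_Te_1$ and $|a|=1$. Let $\kappa=a\cdot k>0$.

Differentiate $p=\tau k$ twice in a direction $\xi$ and take inner products with $a$. This gives $\tau'=s:=a\cdot\xi/\kappa$ and $\tau\tau''=|\xi-sk|^2/(v_A\kappa)$.

Choose a unit $e_2\perp e_1$ with $a=e_1\cos\theta+e_2\sin\theta$, $\theta\in[0,\pi]$. Decompose $\xi=\xi_1e_1+\xi_2e_2+\xi^\perp$ orthogonally, and put $\rho=k_1\xi_2-k_2\xi_1$. Since $\xi-sk\perp a$, we obtain

$$Q:=\tfrac12D^2(\tau^2)[\xi,\xi]=s^2+\frac{\rho^2}{v_A\kappa^3}+\frac{|\xi^\perp|^2}{v_A\kappa}.$$

For fixed $\xi$, we have $\partial_\theta\kappa=-v_T\sin\theta$, $\partial_\theta s=\rho/\kappa^2$ and $\partial_\theta\rho=-v_A\kappa s$. Therefore

$$\partial_\theta Q=\frac{v_T\sin\theta}{v_A}\left(\frac{3\rho^2}{\kappa^4}+\frac{|\xi^\perp|^2}{\kappa^2}\right)\ge0.$$

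In the plane, this monotonicity is an instance of the Tait–Kneser theorem for central conics [12]. It shows that $Q$ is least at $\theta=0$, where

$$Q=\frac{\xi_1^2}{(v_A+v_T)^2}+\frac{|\xi|^2-\xi_1^2}{v_A(v_A+v_T)}.$$

A unit vector $\xi\in E$ has $|\xi_1|\le\cos\phi_T$. For such vectors,

$$Q\ge\Gamma:=\frac{v_A+v_T\sin^2\phi_T}{v_A(v_A+v_T)^2}, \tag{7}$$

with equality when $\theta=0$ and $\xi_1=\cos\phi_T$.

**Theorem 2 (Finite Target).** *Assume A1, A2 and $\Gamma\ge1$. Then $V=\max\{R,0\}$ for every compact convex $T\subset E$. In particular, $\mathcal R_A=\mathcal R_0$.*

*Proof.* Suppose $R=c>0$. We first show that $f$ has a unique maximizer on $T$. The function

$$b\mapsto\big[\tau(b-x)^2-|b-z|^2\big]+2c\,\tau(b-x)+c^2$$

is nonnegative on $T$ and vanishes exactly at the maximizers. The bracket is convex on $E$ by (7). Two distinct maximizers $b_0,b_1$ would thus force $\tau(\cdot-x)$ to be affine between them. After relabeling, $\tau(b_1-x)=\tau(b_0-x)+\tau(b_1-b_0)$. Then (2) gives $f(b_1)<f(b_0)$, a contradiction.

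The rest is a verification argument of the usual kind [2], [3]. On $\{x\notin T,\ R>0\}$, the maximizer $b^*$ is continuous and differs from $x$ and $z$. By Danskin's envelope theorem, $R$ is $C^1$ there, with

$$\nabla_xR=\nabla\tau(b^*-x),\qquad \nabla_zR=-d,\qquad d=\frac{b^*-z}{|b^*-z|}.$$

Fix $\varepsilon>0$. Let $\chi$ be continuous and nondecreasing, equal to $0$ below $\varepsilon/2$ and to $1$ above $\varepsilon$. The defender uses $\dot z=\chi(R)d$.

This field is continuous and is the negative gradient of a convex function of $z$. Forward solutions therefore exist and are unique, so they define a strategy. They stay in $T$, since $\dot z$ is a bounded nonnegative multiple of $b^*-z$.

Whenever $R>\varepsilon$, we have $\dot R=\nabla\tau\cdot\dot x-1\le0$. Since $R=J$ at termination, $J\le\max\{R(x,z),\varepsilon\}$. Let $\varepsilon\to0$ and use (3). ∎

## IV. DEFENDER-WIN SCENARIO

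This section studies the states from which the defender wins, with no condition on $\Gamma$. The aim is to show that, on a strictly convex target, a defender that wins the game and has $R<0$ has room to spare against any fixed number of turns.

### A. Safe Sets

It is convenient to let the defender move in all of $E$. A *path* will mean a 1-Lipschitz curve in $E$. For all $x\in\mathbb R^n$, $k\in\partial K$ and $j\ge1$, define

$$
\begin{aligned}
S_0(x)&=\{z\in E:R(x,z)\le0\},\\
A_j(x,k)&=\{\zeta(0):\ \zeta\text{ is a path with }\zeta(t)\in S_{j-1}(x+tk)\text{ for all }t\ge0\},\\
S_j(x)&=\bigcap_{k\in\partial K}A_j(x,k),\qquad S(x)=\bigcap_{j\ge0}S_j(x).
\end{aligned}
$$

These sets are compact and convex, and they decrease with $j$. Their graphs are closed by the Arzelà–Ascoli theorem. We call $(x,z)$ *safe* if $z\in S(x)$. The following properties will be used.

**P1)** From a safe state, along any ray $x+tk$, some path stays safe. To obtain it, take a limit of paths in $S_j$ as $j\to\infty$. Conversely, suppose a family $B(x)\subset S_0(x)$ admits a path staying in $B$ from each of its points along each ray. Then $B\subset S$, by induction.

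**P2)** $S(x)$ contains $Z(x)$, by P1 and (6). It also contains the ball in $E$ centered at $Px$ with radius $(1-\mu)\min_{b\in T}\tau(b-x)$. This ball lies in $S_0(x)$ by (2), and a path can stay in it by closing its offset from the shadow at rate $1-\mu$. Thus $Px\in\operatorname{int}S(x)$ for $x\notin T$. For $x\in T$, we have $S_j(x)=\{x\}$.

**P3)** The nearest-point map $\Pi:E\to T$ sends each $S_j(x)$ into itself, by induction, because $\Pi$ is 1-Lipschitz and fixes $T$. Hence the family $T\cap S_j$ determines the family $T\cap S_{j+1}$, by the same rule for every $j$.

**P4)** Enlarging $T$ shrinks the safe sets. Dilating $x$, $z$ and $T$ about a point of $E$ preserves safety.

**Lemma 2.** *For $x\notin T$ and $z\in T$, we have $(x,z)\in\mathcal R_N$ if and only if $z\notin S_N(x)$. In that case, the attacker has a rule based on past positions that wins with at most $N$ turns against every defender path. Moreover, $\mathcal R_A=\bigcup_N\mathcal R_N$.*

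*Proof.* Let $z\in S_N(x)$. On the $i$th leg of the attack, $i\le N$, the defender follows a path in $T\cap S_{N-i}$ chosen for that leg's ray. Leg $N+1$ starts with $R\le0$. The defender then runs to the first point of $T$ on that ray, if there is one, and waits. This gives $J=0$ against all attacks with at most $N$ turns.

Let $z\notin S_N(x)$. For $N=0$, use the straight attack from (3). For $N\ge1$, choose $k$ with $z\notin A_N(x,k)$. By Arzelà–Ascoli, there is $\varepsilon>0$ such that, for every path $\zeta$ from $z$, the state $(x+tk,\zeta(t))$ at some time has distance at least $\varepsilon$ from the graph of $S_{N-1}$.

The attacker keeps velocity $k$ until the first such time, then applies its rule for $N-1$. The game cannot end with $J=0$ by that time. If it did, following the shadow afterward would give a path that never reaches distance $\varepsilon$. Against a defender strategy, this rule determines a winning attack leg by leg.

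Finally, let $z\in S(x)$ and $\delta>0$. By P1 and P3, at time $i\delta$ the defender can choose $z_i\in T\cap S(x(i\delta))$, with $z_0=z$ and $|z_i-z_{i-1}|\le\delta$. It moves to $z_i$ during $[i\delta,(i+1)\delta]$. If $t_f$ lies in this interval, then $|x(t_f)-z_i|\le\tau(x(t_f)-x(i\delta))\le\delta$, so $J\le2\delta$. Hence $V=0$. ∎

The next lemma lets a path merge with the shadow before the game ends.

**Lemma 3.** *Let $x\notin T$, $k\in\partial K$, and let $x(t)=x+tk$ have terminal time $t_f\le\infty$. Let $\zeta$ be a path, with $\zeta(t_f)=x(t_f)$ if $t_f<\infty$. For each $\lambda_0\in(0,1)$, there are $t_1<t_f$ and a function $\lambda$ decreasing from $\lambda_0$ to $0$ on $[0,t_1]$ such that $\lambda\zeta+(1-\lambda)Px(\cdot)$ is a path.*

*Proof.* We have $|\zeta(t)-Px(t)|\le\ell(t)$, where $\ell(t)=2(t_f-t)$ if $t_f<\infty$, and $\ell(t)=|\zeta(0)-Px|+1+2t$ otherwise. Set

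$$1-\lambda(t)=(1-\lambda_0)\exp\Big((1-\mu)\int_0^t\frac{dt'}{\ell(t')}\Big).$$

The integral diverges as $t\to t_f$, so $\lambda$ vanishes at some $t_1<t_f$. The speed of the new curve is at most $\lambda+(1-\lambda)\mu+|\dot\lambda|\ell=1$. ∎

**Lemma 4.** *Let $x\notin T$. If $z\in\operatorname{int}A_j(x,k)$, then $z'\in A_j(x',k')$ for all $(x',k',z')$ near $(x,k,z)$. If $z\in\operatorname{int}S_j(x)$, then $z'\in S_j(x')$ for all $(x',z')$ near $(x,z)$.*

*Proof.* The set $S_0(x)$ is the intersection of the balls with centers $b\in T$ and radii $\tau(b-x)$. Its interior is $\{R<0\}$, which settles $j=0$.

Let $j\ge1$ and $z\in\operatorname{int}A_j(x,k)$. Write $z=\lambda_0z_0+(1-\lambda_0)Px$ with $z_0\in A_j(x,k)$ and $0<\lambda_0<1$. Apply Lemma 3 to a path in $S_{j-1}$ from $z_0$. By P2 and convexity, the resulting path lies in $\operatorname{int}S_{j-1}(x(t))$ on $[0,t_1]$, and it ends at the shadow.

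By induction and compactness, its translate by $z'-z$ lies in $S_{j-1}(x'+tk')$ on $[0,t_1]$. The translate ends in the ball of P2, so it can be continued safely. This proves the claim for $A_j$. The claim for $S_j$ follows from compactness of $\partial K$. ∎

### B. Strictly Convex Target

Let $T$ be strictly convex, and consider safe states with $x\notin T$. A *tie* is a point $b\in T$ with $f(b)=0$. A tie lets the attacker force the defender's motion. The next lemma shows that this has the effect of enlarging the target to

$$T_b=b+2(T-b).$$

**Lemma 5.** *A safe state with a tie $b$ is safe for $T_b$ and has no other tie. At any state with $x\notin T$ that is safe for $T_b$, every tie in $T\setminus\{b\}$ is a critical zero.*

*Proof.* Along the ray from $x$ through $b$, a safe path must be at $b$ at time $\tau(b-x)=|b-z|$. It therefore runs straight to $b$ at full speed. Hence the state $\big(\frac{x+b}2,\frac{z+b}2\big)$ is safe. Dilating by $2$ about $b$ shows that $(x,z)$ is safe for $T_b$.

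Strict convexity gives $T\setminus\{b\}\subset\operatorname{int}T_b$. At a state safe for $T_b$, we have $f\le0$ on $T_b$. A tie other than $b$ is then an interior maximum of $f$, hence a critical zero. By Lemma 1, it cannot coexist with a tie at $b$. ∎

Call $\xi\in E$ *inward* at a safe state if $\xi\cdot(b-z)>0$ for its tie $b$. If there is no tie, every vector is inward, including $0$. In both cases, the inward vectors form an open set.

**Theorem 3 (Strictly Convex Target).** *Assume A1 and A2, and let $T$ be compact and strictly convex. Let $(x,z)$ be safe with $x\notin T$, and let $\xi$ be inward. For each $j\ge0$,*

$$z+\varepsilon\xi\in\operatorname{int}S_j(x)\quad\text{for all sufficiently small }\varepsilon>0.$$

*In particular, if $R(x,z)<0$, then $z\in\operatorname{int}S_j(x)$ for every $j$.*

*Proof.* For $j=0$, a small inward step strictly decreases $f$ near the tie, and $f$ is bounded away from zero on the rest of $T$. So $R<0$ after the step.

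Assume the theorem for $j-1$. Fix $k\in\partial K$ and write $x(t)=x+tk$, with terminal time $t_f$. Call a safe state *good* if, for each inward $\xi$, we have $z+\varepsilon\xi\in A_j(x,k)$ for some $\varepsilon>0$. By convexity, all smaller $\varepsilon$ then work too. Steps 1–3 show that every safe state with $x\notin T$ is good.

*Step 1: passing goodness backward.* Let $\zeta$ be a safe path from $z$ on $[0,t_1]$, $t_1<t_f$. Suppose all its ties, if any, are at one point $b\in T$. Let $\omega$ be a path with

$$|\omega(t)-b|<\tau(b-x(t))\qquad(0\le t\le t_1). \tag{8}$$

At a tie time, $\omega$ is closer to $b$ than $\zeta$ is. So $\omega(t)-\zeta(t)$ is inward at every time. We claim that, for all small $\varepsilon>0$,

$$\zeta(t)+\varepsilon\big(\omega(t)-\zeta(t)\big)\in S_{j-1}(x(t))\qquad(0\le t\le t_1). \tag{9}$$

For each $t$, the induction hypothesis gives an $\varepsilon$ that places this point in the interior. Lemma 4 extends the inclusion to nearby times, and convexity extends it to smaller $\varepsilon$. Compactness of $[0,t_1]$ proves (9). The curve in (9) is a convex combination of paths, so it is a path.

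Now let $\xi$ be inward at $(x,z)$, scaled down so that $|z+\xi-b|<\tau(b-x)$. Let $\omega$ run from $z+\xi$ straight to $b$ at full speed and then wait. It satisfies (8), because $\tau(b-x(t))$ is positive and decreases at rate at most $1$.

If the state at $t_1$ is good, then for small $\varepsilon$ the path (9) ends in $A_j(x(t_1),k)$. It starts at $z+\varepsilon\xi$, so $(x,z)$ is good.

*Step 2: the final stretch.* Suppose all ties of a safe path $\zeta$ on $[0,t_f)$ are at one point $b\in T$, where $b=x(t_f)$ if $t_f<\infty$. This includes paths with no ties. We show that the initial state is good.

Scale $\xi$ as in Step 1. Write $z+\xi=\lambda_0z_0+(1-\lambda_0)Px$, with $\lambda_0<1$ so close to $1$ that $|z_0-b|<\tau(b-x)$. Apply Lemma 3 to the path that runs from $z_0$ to $b$ and waits. We obtain a path $\omega$ from $z+\xi$ that reaches the shadow at some $t_1<t_f$.

Both the path from $z_0$ and the shadow satisfy (8), the latter by (2). Hence $\omega$ satisfies (8), and (9) holds. By P2 and convexity, the path (9) ends at a safe state. So $(x,z)$ is good.

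*Step 3: an arbitrary safe state.* Follow a safe path. If it has no tie before $t_f$, use Step 2. Otherwise, consider its first tie time. The tie there is unique by Lemma 5, and by Step 1 it suffices to show that this state is good.

We may thus assume that $(x,z)$ has a tie $b$. By Lemma 5 and P1, we can choose a path $\zeta$ that is safe for $T_b$, and hence for $T$. Along it, every tie other than $b$ is a critical zero.

Suppose some tie before $t_f$ is a critical zero. The times when this happens form a closed subset of $[0,t_f)$. Let $t_1$ be the first, and let $b'$ be its tie. The state at $t_1$ is good, by Lemma 1 and the inclusion $Z\subset S$. All earlier ties are at $b$.

If $b'=b$, Step 1 applies on $[0,t_1]$. If $b'\ne b$, then $f(b)<0$ at time $t_1$, and hence on some interval $[t_2,t_1]$ with $t_2<t_1$. Apply Step 1 on $[t_2,t_1]$ with $b'$, and then on $[0,t_2]$ with $b$.

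Suppose instead that no tie before $t_f$ is a critical zero. Then all ties are at $b$. If $t_f=\infty$ or $x(t_f)=b$, use Step 2. Otherwise, as $t\to t_f$,

$$f(b)\to|b-x(t_f)|-\tau(b-x(t_f))<0.$$

So there are no ties near $t_f$. Step 2 applies to this last part of the path, and Step 1 to the rest.

*Step 4: all headings.* An inward vector $\xi$ lies in the interior of a simplex of inward vectors. Goodness therefore gives, for each $k$, some $\varepsilon_k>0$ with $z+\varepsilon_k\xi\in\operatorname{int}A_j(x,k)$. Lemma 4, convexity and compactness of $\partial K$ give $z+\varepsilon\xi\in S_j(x)$ for small $\varepsilon$. This holds for every inward vector, so the simplex argument places the point in $\operatorname{int}S_j(x)$. ∎

## V. GAME OF KIND

By Theorem 3, a single state at which the race predicts the wrong winner will rule out every bound on the number of turns. We first construct such a state.

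**Lemma 6.** *If $\Gamma<1$ and $T$ is compact, smooth and strictly convex, then there are $x\notin T$ and $z^*\in T\cap S_0(x)$ with $z^*\notin S(x)$.*

*Proof.* Since $\Gamma\ge(v_A+v_T)^{-2}$, we have $v_A+v_T>1$. By A2, $w\notin E$. Put $k=(v_A+v_T)e_1$, so that $\tau(k)=1$ and $\nabla\tau(k)=e_1/(v_A+v_T)$.

Because $\dim E\ge2$, there are orthonormal $\xi,\nu\in E$ with $Pe_1=\xi\cos\phi_T$. Set

$$s=\frac{\cos\phi_T}{v_A+v_T}<1,\qquad d=s\xi+\sqrt{1-s^2}\,\nu.$$

Let $b\in\partial T$ have outward normal $\nu$, and let $x=b-tk$ for a small $t>0$. We record two facts.

(a) *The point $b$ is the unique maximizer of $b'\mapsto d\cdot b'-\tau(b'-x)$ on $T$.* This function is strictly concave on $E$, since $x\notin E$, and its gradient at $b$ is $\sqrt{1-s^2}\,\nu$.

(b) *For small $t$, $R(x,b-td)>0$.* Let $q(r)=\tau(k+r\xi)^2-|d+r\xi|^2$. Then $q(0)=q'(0)=0$, and the equality case of (7) gives $q''(0)=2(\Gamma-1)<0$. Fix $r$ with $q(r)<0$. For a sufficiently small $\varepsilon>0$, the vector $\beta=r\xi-\varepsilon\nu$ satisfies $|d+\beta|>\tau(k+\beta)$. Since $T$ is smooth and $\beta\cdot\nu<0$, the point $b+t\beta$ lies in $T$ for small $t$. Its race margin is $t(|d+\beta|-\tau(k+\beta))>0$.

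Let $z^*$ minimize $d\cdot z$ over $S_0(x)$. Then $|z^*-b|\le t$. If $z^*\notin T$, the vector $z^*-\Pi z^*$ is an outward normal of $T$ at a point within distance $t$ of $b$. For small $t$ its direction is close to $\nu$, so $d\cdot\Pi z^*<d\cdot z^*$. This contradicts P3. Hence $z^*\in T$.

Suppose $(x,z^*)$ is safe. Since $z^*\in\partial S_0(x)$, it has a tie $b'$, which is unique by Lemma 5. Every inward vector points into $S_0(x)$, by Theorem 3 with $j=0$. Minimality of $z^*$ then forces $b'-z^*$ to be a positive multiple of $d$.

For every $b''\in T$,

$$d\cdot(b''-z^*)-\tau(b''-x)\le f(b'')\le0,$$

with equality at $b'$. By (a), $b'=b$. Thus $z^*=b-td$, contradicting (b). ∎

We can now state the lower bound.

**Theorem 4 (Unboundedly Many Turns).** *Assume A1, A2, $n\ge3$ and*

$$v_A(v_A+v_T)^2>v_A+v_T\sin^2\phi_T. \tag{10}$$

*Let $T\subset E$ be compact, smooth and strictly convex. Then:*

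1. *For every $N\ge0$, the set $\mathcal R_{N+1}\setminus\mathcal R_N$ has nonempty interior. From its states, the attacker can force a win with at most $N+1$ turns, while one defender strategy stops every attack with at most $N$ turns.*
2. *The barrier $\partial\mathcal R_A$ contains states with $R<0$. For every $N$, each such state has a neighborhood disjoint from $\mathcal R_N$. The number of turns needed to win thus tends to infinity as such a state is approached from $\mathcal R_A$.*

*Proof.* For any $x\notin T$, the point $z_0=\Pi Px$ is safe by P2 and P3. It has $R(x,z_0)<0$, because $|b-z_0|\le|b-Px|\le\mu\tau(b-x)$ for $b\in T$.

Take $x$ and $z^*$ from Lemma 6. Let $\bar z$ be the last point of $S(x)$ on the segment from $z_0$ to $z^*$. Then $\bar z\ne z^*$, so convexity of $R(x,\cdot)$ gives $R(x,\bar z)<0$. By Lemma 2, $(x,\bar z)\in\partial\mathcal R_A$.

The set of safe states is closed, so all barrier states are safe. Theorem 3 and Lemma 4 now prove the second statement. In particular, $\mathcal R_N\ne\mathcal R_A$ for every $N$.

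If $\mathcal R_{N+1}=\mathcal R_N$, then P3 gives $\mathcal R_j=\mathcal R_N$ for all $j\ge N$. Lemma 2 would give $\mathcal R_A=\mathcal R_N$, a contradiction. So there is a state $(x,z)\in\mathcal R_{N+1}\setminus\mathcal R_N$.

For this $x$, Theorem 3 gives $\Pi Px\in\operatorname{int}S_N(x)$. Hence there is a point $z_1\in\operatorname{int}T\cap\operatorname{int}S_N(x)$. Move $z$ slightly toward $z_1$. The new point lies in both interiors and remains outside $S_{N+1}(x)$. By Lemma 4 and closedness of the graph of $S_{N+1}$, all nearby states belong to $\mathcal R_{N+1}\setminus\mathcal R_N$. ∎

Condition (10) is the exact complement of the hypothesis $\Gamma\ge1$ in Theorem 2. It requires $v_A+v_T>1$, so A2 excludes it for a stationary target and for $\phi_T=0$. For $\phi_T=\pi/2$, it reads $v_A(v_A+v_T)>1$.

For any fixed $\phi_T>0$, put $v_A=1-v_T\cos\phi_T$. The left side of (10) minus the right side is then

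$$v_T(1-\cos\phi_T)^2+O(v_T^2).$$

So A1, A2 and (10) hold together for every small $v_T>0$, once $v_A$ is taken slightly below this value. Even a very slow translation out of the target's plane can produce the behavior in Theorem 4.

## VI. EXAMPLE

This section gives a winning feint that can be checked by hand. Let $T$ be the horizontal unit disk in $\mathbb R^3$, with $v_A=0.9$ and $w=(0,0,0.6)$. Take

$$x=(1,0,h),\qquad h=1/\sqrt{11},\qquad z=(0.8,0,0).$$

For $b\in T$ and $t=|b-z|$, we have $|b-Px|^2=\frac54t^2-\frac1{20}+\frac14(1-|b|^2)$. With $t_0=3h/4$, this gives

$$|b-x+tw|^2-v_A^2t^2=\tfrac45(t-t_0)^2+\tfrac14(1-|b|^2)\ge0.$$

Thus $\tau(b-x)\ge|b-z|$, and the defender can stop every straight attack. Equality holds at the two rim points $b_\pm\approx(0.993,\pm0.118,0)$, which lie at distance $t_0\approx0.226$ from $z$.

Let the attacker fly toward $b_+$ for time $t_0/2$. If the defender is not then at $(z+b_+)/2$, it cannot reach $b_+$ in time, and the attacker continues. Otherwise, the attacker reverses its horizontal velocity and lands at $(1,0,0)$ after a further time $t_0/2$.

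At the turn, the defender's squared distance to this point is $\frac38t_0^2-\frac1{200}$. This exceeds $t_0^2/4$, because $t_0^2=\frac9{176}>\frac1{25}$. The attacker wins in both cases, so the state lies in $\mathcal R_1\setminus\mathcal R_0$. By Theorem 4, the same disk and speeds have states that require any prescribed number of turns.

## VII. CONCLUSIONS

This paper determined the range of speeds, within A1 and A2, over which the straight-line solution for a translating segment extends to all flat convex targets in higher dimensions. It extends when $v_A(v_A+v_T)^2\le v_A+v_T\sin^2\phi_T$. Beyond this threshold it still solves the infinite-target game, but no bounded number of turns recovers the barrier of a compact, smooth, strictly convex target.

In the latter regime, we have described the winning region as an increasing union and have not given it in closed form. Future work may quantify the number of turns needed at a given distance from the barrier, and decide whether a fixed polygonal target always admits a bound on the number of turns.
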